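# The Price of the Second Round in Unbiased Common Neighborhood Estimation under Edge Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Wang, Zhang, Lin and Zhang estimate the number of common neighbors of two vertices in a bipartite graph by splitting the privacy budget between randomized response and a later Laplace release. We show that no protocol avoids the cost of this split. Our setting is unbiased estimation under pure $\varepsilon$-edge local differential privacy with fixed $\varepsilon$. The query vertices may interact for any number of rounds, while the $n$ vertices of the opposite layer stay silent. The loss is averaged over independent random neighbor lists with public expected degrees $1\le a\le b\le n/2$.

We prove that the optimal L2 loss is $V+\Theta(1+(a^2/b)^{2/3})$, where $V$ is the explicit loss that would be attainable if the second round were free. A two-round algorithm attains this bound. When $a^2/b\to\infty$ and $b/n\to0$, we determine the constant of the second-order term within a factor of $1.14$, and this factor tends to $1$ for small and for large $\varepsilon$.

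## 1 Introduction

Counting the common neighbors of two vertices $u,w$ underlies similarity search and motif counting in bipartite graphs. He et al. [1] study this task under edge local differential privacy (edge LDP). In their most accurate algorithm, `MultiR-DS`, both vertices publish their neighbor lists by randomized response [2] with budget $\varepsilon_1$. Each then compares its true list with the other's noisy list and releases the result with Laplace noise and budget $\varepsilon_2$. For degrees $d_u,d_w$ and an averaging weight $\omega$, the L2 loss is [1, Theorem 8]

$$\frac{e^{\varepsilon_1}}{(e^{\varepsilon_1}-1)^2}\Big(\omega^2d_u+(1-\omega)^2d_w+\frac{2(\omega^2+(1-\omega)^2)e^{\varepsilon_1}}{\varepsilon_2^2}\Big).\tag{1}$$

Allocating the budget between rounds is one of the three challenges posed in [1]. Put $\chi=(e^\varepsilon-1)^2/e^\varepsilon$. For $d_u=d_w=d$, the best allocation with $\varepsilon_1+\varepsilon_2=\varepsilon$ gives loss $d/(2\chi)+\Theta(d^{2/3})$. The second term is the *overhead* of the split.

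This overhead could be an artifact of sequential composition. The second round releases only two numbers, and correlated noise or further interaction might deliver them almost for free. We prove that this is impossible for unbiased protocols between the query vertices.

**Challenges.**

- *Challenge 1:* The overhead is of lower order. Known lower bounds for private inner products and correlations [3, 4, 5] lose at least a constant factor, so they cannot detect it.
- *Challenge 2:* A general protocol has no designated noisy graph and no designated second round. Both must be recovered from its transcript.
- *Challenge 3:* Composition theorems bound the cost of two releases from above. We need a converse for every joint mechanism with comparable accuracy.

**Our approaches.** For Challenge 1, we derive an exact identity for the loss of any unbiased protocol. For Challenge 2, we apply it after revealing resampled copies of half of each list. This shows that a near-optimal vertex must disclose its individual bits almost as much as privacy allows, and must also disclose one weighted sum of them. For Challenge 3, summation by parts shows that these two tasks compete for the same budget.

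**Contributions.** Fix $\varepsilon$. Let $\mathrm{OPT}$ be the least L2 loss of an unbiased protocol on random lists with public expected degrees $1\le a\le b\le n/2$, in the model of Section 2. Define

$$V=\Big(\frac{\chi}{a(1-a/n)}+\frac{\chi}{b(1-b/n)}+\frac{\chi^2}{n}\Big)^{-1},\qquad \sigma=\Big(\frac{a^2b^2}{\chi^2(a+b)^3}\Big)^{1/3},\qquad \Gamma(z)=3\sqrt[3]2\,(1+z^{2/3}).$$

- We prove $\mathrm{OPT}=V+\Theta(1+(a^2/b)^{2/3})$, with constants depending only on $\varepsilon$ (Theorems 2 and 3).
- When $a^2/b\to\infty$ and $b/n\to0$, we prove (Theorems 2 and 4)
$$\Gamma(e^\varepsilon-1+e^{-\varepsilon})-o(1)\le\frac{\mathrm{OPT}-V}{\sigma^2}\le\Gamma(e^\varepsilon)+o(1).$$
- For $n\ge a^2$, we deduce how far `MultiR-DS` with public degrees can be improved (Section 5). For large equal degrees and $\varepsilon=2$, less than 14% of its overhead can be removed. For imbalanced degrees, its overhead $\Theta(a^{2/3})$ can be reduced to $\Theta(1+(a^2/b)^{2/3})$ and no further.

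## 2 Preliminary

| Notation | Definition |
|---|---|
| $n$ | the number of vertices on the layer opposite to $u,w$ |
| $x,y\in\{0,1\}^n$ | the neighbor lists of $u,w$ |
| $\mathcal C=\sum_i x_iy_i$ | the number of common neighbors |
| $\alpha=a/n,\ \beta=b/n$ | the edge probabilities at $u,w$ |
| $v_u,\ v_w$ | $n\alpha(1-\alpha)$ and $n\beta(1-\beta)$ |
| $\phi_+,\ \phi_-$ | $1/(1-e^{-\varepsilon})$ and $-1/(e^\varepsilon-1)$, the values of a debiased noisy bit |

### 2.1 Problem definition

**Definition 1 (Protocol).** The curator, $u$ and $w$ exchange messages for finitely many rounds. A vertex computes each message from its own list, its private coins, public coins and earlier messages. The *transcript* $T$ consists of all messages and public coins, including the curator's coins. The output is $f=f(T)$.

The opposite layer sends nothing. The other vertices on the layer of $u,w$ have lists unrelated to $x,y$, and once those lists are fixed the curator can simulate them. Hence all local algorithms of [1] fit this definition.

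**Definition 2 (Privacy and unbiasedness).** A protocol satisfies *$\varepsilon$-edge LDP* if changing one bit of $x$ or $y$ changes the probability of any event about $T$ by a factor of at most $e^\varepsilon$. It is *unbiased* if $\mathbb E[f\mid x,y]=\mathcal C$ for all $x,y$.

We do not assume that the budget is divided among rounds.

**Problem statement.** Let $1\le a\le b\le n/2$, and draw all bits $x_i\sim\mathrm{Ber}(\alpha)$ and $y_i\sim\mathrm{Ber}(\beta)$ independently. Determine $\mathrm{OPT}=\inf\mathbb E(f-\mathcal C)^2$ over unbiased $\varepsilon$-edge LDP protocols, which may depend on $n,a,b$.

A lower bound on $\mathrm{OPT}$ also constrains guarantees of the form (1). If the loss is at most $c_1d_u+c_2d_w+c_0$ on every graph, then averaging gives $c_1a+c_2b+c_0\ge\mathrm{OPT}$.

Constants in $O$, $\Theta$, $\lesssim$ and $\asymp$ depend only on $\varepsilon$. Thus $V\asymp a$ and $\sigma^3\asymp a^2/b$. The *sparse limit* means any sequence of parameters with $\varepsilon$ fixed, $a^2/b\to\infty$ and $b/n\to0$.

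### 2.2 Warm up

Let $\alpha_\pm$ be the probabilities with odds $e^{\pm\varepsilon}\alpha/(1-\alpha)$, and define $\beta_\pm$ likewise. The following observation goes back to [3].

**Lemma 1.** Given $T$, the lists $x$ and $y$ are independent. For $i\notin J$, we have $\Pr[x_i=1\mid T,x_J]\in[\alpha_-,\alpha_+]$ and $\Pr[y_i=1\mid T,y_J]\in[\beta_-,\beta_+]$.

*Proof.* Given the earlier messages, each message depends on at most one list. So the density of $T$ has the form $A_T(x)B_T(y)$, which gives independence. By privacy and Bayes' rule, the odds of $x_i=1$ given $(T,x_{-i})$ are within a factor $e^{\varepsilon}$ of the prior odds. Average over the bits outside $J$. ∎

## 3 A two-round approach

We modify `MultiR-DS` in three ways. Each vertex gets its own split of the budget. Upward and downward privacy losses are accounted for separately. A third term is added to the estimator, which matters when the degrees are not small compared with $n$.

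Given *reserves* $\kappa_0,\kappa_1\in[0,\varepsilon)$, put $\lambda_1=e^{\varepsilon-\kappa_1}$ and $\lambda_0=e^{-\varepsilon+\kappa_0}$. *Skewed randomized response* reports $1$ with probability $(1-\lambda_0)/(\lambda_1-\lambda_0)$ on input $0$, and with $\lambda_1$ times that probability on input $1$. The reports $1$ and $0$ then have likelihood ratios $\lambda_1$ and $\lambda_0$.

Set $\hat x_i=1/(1-\lambda_0)$ on report $1$ and $\hat x_i=-1/(\lambda_1-1)$ on report $0$. Direct computation gives $\mathbb E[\hat x_i\mid x_i]=x_i$ and

$$\nu_u:=\mathbb E(\hat x_i-x_i)^2=\frac{1-\alpha+\alpha\lambda_0\lambda_1}{(\lambda_1-1)(1-\lambda_0)}.\tag{2}$$

Define $\hat y_i$ and $\nu_w$ in the same way from the reserves of $w$. Let $\omega_1=V\chi/v_u$, $\omega_2=V\chi/v_w$ and $\omega_3=V\chi^2/n$. These weights sum to $1$.

**Algorithm 1.** The parameters are the reserves of each vertex and two rates $\theta_1,\theta_2>0$.

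1. *Round 1.* The vertices publish $\hat x$ and $\hat y$.
2. *Round 2.* They publish, respectively,
$$M_u=\sum_i x_i\big((\omega_1+\omega_3)\hat y_i+\omega_2\beta\big)+Z_u,\qquad M_w=\sum_i y_i\big((\omega_2+\omega_3)\hat x_i+\omega_1\alpha\big)+Z_w.$$
Each of $Z_u,Z_w$ is an exponential variable of rate $\theta_1$ minus an independent one of rate $\theta_2$, shifted to mean zero.
3. *Curator.* Return $f=M_u+M_w-\sum_i(\omega_1\alpha\hat y_i+\omega_2\beta\hat x_i+\omega_3\hat x_i\hat y_i)$.

**Theoretical analysis for Algorithm 1.**

**Theorem 1.** Algorithm 1 is unbiased and has loss

$$\omega_1^2v_u\nu_w+\omega_2^2v_w\nu_u+\omega_3^2n\nu_u\nu_w+2(\theta_1^{-2}+\theta_2^{-2}).\tag{3}$$

It satisfies $\varepsilon$-edge LDP if, for each vertex, the coefficients of its bits in Round 2 lie in an interval $[-W_-,W_+]$ containing $0$ with

$$\kappa_1\ge\max(\theta_1W_+,\theta_2W_-),\qquad\kappa_0\ge\max(\theta_2W_+,\theta_1W_-).\tag{4}$$

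*Proof.* Put $\xi=\hat x-x$ and $\zeta=\hat y-y$. Expanding gives

$$f-\mathcal C=\sum_i\big(\omega_1(x_i-\alpha)\zeta_i+\omega_2\xi_i(y_i-\beta)-\omega_3\xi_i\zeta_i\big)+Z_u+Z_w.$$

Given $x,y$, all terms are centered and uncorrelated. This proves unbiasedness and (3).

The log-density of the noise has slopes $\theta_2$ and $-\theta_1$. By (4), turning a bit from $0$ to $1$ changes the log-density of the vertex's second message by an amount in $[-\kappa_0,\kappa_1]$. For its first message the change lies in $[-\varepsilon+\kappa_0,\varepsilon-\kappa_1]$. The total lies in $[-\varepsilon,\varepsilon]$. ∎

**Theorem 2.** For $1\le a\le b\le n/2$, we have $\mathrm{OPT}\le V+O(1+(a^2/b)^{2/3})$. In the sparse limit, $\mathrm{OPT}\le V+(\Gamma(e^\varepsilon)+o(1))\sigma^2$.

*Proof.* With zero reserves, $\nu_u=\nu_w=1/\chi$, and the first three terms of (3) sum to $V$.

For the first claim, set both reserves of $u$ to $\kappa=\frac\varepsilon2\min(1,(a^2/b)^{-1/3})$ and both reserves of $w$ to $\kappa a/b$. The Round 2 coefficients are $O(1)$ for $u$ and $O(a/b)$ for $w$, so (4) holds for some $\theta_1=\theta_2\asymp\kappa$. Then (3) exceeds $V$ by $O(\kappa a^2/b+\kappa^{-2})$, as required.

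For the second claim, set $\theta_1=(2e^{-\varepsilon})^{1/3}/\sigma$ and $\theta_2=2^{1/3}/\sigma$, and fix $\eta>0$. Give $u$ the reserves $(\kappa_1,\kappa_0)=(1+\eta)\omega_1\phi_+\cdot(\theta_1,\theta_2)$. Give $w$ the same with $\omega_2$ in place of $\omega_1$.

The reserves tend to zero, so the Round 2 coefficients are $\omega_1(\phi_\pm+o(1))$ for $u$ and $\omega_2(\phi_\pm+o(1))$ for $w$. Since $|\phi_-|=e^{-\varepsilon}\phi_+$, condition (4) eventually holds. By (2),

$$\nu_u-\frac1\chi\sim\frac{\kappa_1(e^\varepsilon-1)+\kappa_0(1-e^{-\varepsilon})}{\chi^2}=(1+\eta)\frac{\omega_1(e^\varepsilon\theta_1+\theta_2)}{\chi^2},$$

and likewise for $w$. Both $\omega_1\omega_2^2v_w$ and $\omega_1^2\omega_2v_u$ are asymptotic to $\chi^2\sigma^3$, and $\omega_3^2n=o(\omega_2^2v_w)$. Hence (3) exceeds $V$ by at most

$$(2+2\eta+o(1))\big(\sigma^3(e^\varepsilon\theta_1+\theta_2)+\theta_1^{-2}+\theta_2^{-2}\big)=(1+\eta+o(1))\Gamma(e^\varepsilon)\sigma^2.$$

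Let $\eta\to0$. ∎

In the first construction, the variance of a noisy bit does not depend on the bit. Its loss bound therefore also holds on every individual graph with $d_u=a$ and $d_w=b$.

## 4 Lower bounds for multiple-round approaches

Fix an unbiased $\varepsilon$-edge LDP protocol with finite loss, and let $\mathcal E=\mathbb E(f-\mathcal C)^2-V$ be its overhead.

### 4.1 A decomposition of the overhead

Define

$$\delta_\alpha(z)=(\alpha_+-z)(z-\alpha_-),\qquad \ell_\alpha(z)=z(1-z)-\delta_\alpha(z).$$

The *slack* $\delta_\alpha$ vanishes exactly when a posterior probability is as extreme as privacy allows. The function $\ell_\alpha$ is affine.

We have $\alpha_+-\alpha_-\asymp\alpha$ and $\delta_\alpha(\alpha)\asymp\alpha^2$. On $[\alpha_-,\alpha_+]$, we have $z(1-z)\ge\ell_\alpha(z)\gtrsim\alpha$. Substituting the values of $\alpha_\pm$ gives $\ell_\alpha(\alpha)=\alpha(1-\alpha)/(1+\chi\alpha(1-\alpha))$. The same facts hold for $\beta$. Put

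$$S=\sum_i(x_i-\alpha)(y_i-\beta),\qquad H_1=\mathbb ES^2=\frac{v_uv_w}{n},\qquad H_0=n\,\ell_\alpha(\alpha)\ell_\beta(\beta),\qquad k=\frac V{H_0}.$$

Then

$$\frac1{H_0}=\frac1{H_1}+\frac1V,\qquad k-1=\frac V{H_1},\qquad k\asymp\frac n{a+b}.\tag{5}$$

The next lemma reveals $x$ forwards and $y$ backwards, a device from information complexity [6].

**Lemma 2.** Let $x,y$ be independent given a $\sigma$-field $\mathcal G$, and let $I$ be a fixed ordered set of coordinates. For $i\in I$, put

$$\pi_i=\Pr[x_i=1\mid\mathcal G,(x_j)_{j\in I,\,j<i}],\qquad\pi_i'=\Pr[y_i=1\mid\mathcal G,(y_j)_{j\in I,\,j>i}].$$

Suppose $\pi_i\in[\alpha_-,\alpha_+]$ and $\pi_i'\in[\beta_-,\beta_+]$. Then $\Psi=\sum_{i\in I}(x_i-\pi_i)(y_i-\pi_i')$ satisfies $\mathbb E[\Psi\mid\mathcal G,x]=\mathbb E[\Psi\mid\mathcal G,y]=0$ and

$$\mathbb E\Big[\Psi\sum_{i\in I}x_iy_i\Big]=\mathbb E\Psi^2\ge\frac{|I|}nH_0+\sum_{i\in I}\mathbb E\big[\delta_\alpha(\pi_i)\ell_\beta(y_i)+\ell_\alpha(x_i)\delta_\beta(\pi_i')\big].$$

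*Proof.* Condition on $\mathcal G$, so that expectations factor between $x$ and $y$. The variable $x_i-\pi_i$ is centered and orthogonal to all functions of the earlier $x_j$. The variable $y_i-\pi_i'$ is centered and orthogonal to all functions of the later $y_j$. This gives the zero conditional means and removes every cross term with $i\ne j$.

Both expectations therefore equal $\sum_i\mathbb E[\pi_i(1-\pi_i)\pi_i'(1-\pi_i')]$. Write each factor as $\ell+\delta$ and drop $\delta_\alpha\delta_\beta\ge0$. By affinity and conditional independence, we may replace $\ell_\alpha(\pi_i)$ by $\ell_\alpha(x_i)$ and $\ell_\beta(\pi_i')$ by $\ell_\beta(y_i)$. Finally, $\mathbb E[\ell_\alpha(x_i)\ell_\beta(y_i)]=H_0/n$. ∎

Give the coordinates independent uniform labels $\tau_i\in[0,1]$, independent of $(x,y,T)$. We order coordinates by label and apply Lemma 2 conditionally on $\tau$. Let $L=\{i:\tau_i<1/2\}$, and let $R$ be its complement. Define

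$$P_i(t)=\Pr[x_i=1\mid T,\tau,(x_j)_{j\ne i,\ \tau_j<t}],\qquad P_i'=\Pr[y_i=1\mid T,\tau,y_{L\setminus\{i\}}],\qquad g_i=\beta+k(P_i'-\beta).$$

None of these depends on $\tau_i$. For $t\ge1/2$, let $\mathcal F_t$ be generated by $T,\tau,y_L$ and $(x_j)_{\tau_j<t}$. Set

$$D_u(t)=k^2\sum_i\mathbb E[\delta_\alpha(P_i(t))\,\ell_\beta(y_i)],\qquad Q_u=\mathbb E\operatorname{Var}\Big(\sum_{i\in R}g_ix_i\Bigm|\mathcal F_{1/2}\Big).$$

Define $D_w,Q_w$ by exchanging the two vertices. Informally, $D_u$ is the cost of budget withheld from the first round, and $Q_u$ is the noise of the second round.

Given $(T,\tau)$, the process $P_i(t)$ is a martingale independent of $y$, and $\mathbb E[\ell_\beta(y_i)\mid T]\gtrsim\beta$. Since $\delta_\alpha$ is concave, $D_u$ is nonincreasing, and so is $D_w$. Moreover,

$$D_u(t)\gtrsim k^2\beta\sum_i\mathbb E\,\delta_\alpha(P_i(t)),\qquad D_w(\tfrac12)\gtrsim k^2\alpha\sum_i\mathbb E\,\delta_\beta(P_i').\tag{6}$$

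**Lemma 3.**

(a) $D_u(\frac12)+D_w(\frac12)\le2\mathcal E$.

(b) $Q_u+Q_w+2\int_{1/2}^1(D_u(t)+D_w(t))\,dt\le\mathcal E$.

*Proof.* Suppose $\mathcal G$ determines $(T,\tau)$ and satisfies the hypotheses of Lemma 2 with $I=[n]$. Write $H=\mathbb E\Psi^2$. Then $\mathbb E[\Psi f]=0$ and $\mathbb E[\Psi\mathcal C]=\mathbb E[\Psi S]=H$. Unbiasedness gives $\mathbb E[(f-\mathcal C)S]=0$.

For $U=f-\mathcal C+k\Psi-(k-1)S$, expanding the square gives

$$\mathbb EU^2=\mathbb E(f-\mathcal C)^2-k^2H+(k-1)^2H_1.$$

By (5), $k^2H_0-(k-1)^2H_1=V$. We obtain the exact identity

$$\mathcal E=k^2(H-H_0)+\mathbb EU^2.\tag{7}$$

(a) Let $\mathcal G$ be generated by $(T,\tau)$. Lemma 1 verifies the hypotheses, and $\pi_i=P_i(\tau_i)$. Lemma 2 and (7) give $\mathcal E\ge\int_0^1(D_u+D_w)\,dt$. Now use monotonicity.

(b) Draw $x^\circ$ afresh from the law of $x_R$ given $(T,\tau,x_L)$. Independently, draw $y^\circ$ from the law of $y_L$ given $(T,\tau,y_R)$. Let $\mathcal G$ be generated by $(T,\tau,x^\circ,y^\circ)$. The pairs $(x,x^\circ)$ and $(y,y^\circ)$ are independent given $(T,\tau)$, so $x,y$ are independent given $\mathcal G$.

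We identify $\pi_i$ in two cases.

- If $i\in R$, the conditioning includes all of $x_L$, which makes $x^\circ$ irrelevant. Hence $\pi_i=P_i(\tau_i)$.
- If $i\in L$, use that $(x_L,x^\circ)$ has the law of $(x_L,x_R)$ given $(T,\tau)$. In effect, each other bit is revealed with probability $\tau_i+\frac12$. So, given $(T,\tau_i)$, the variable $\pi_i$ has the law of $P_i(\tau_i+\frac12)$ and is independent of $y$.

In both cases $\pi_i\in[\alpha_-,\alpha_+]$. The same reasoning applies to $y$ after reflecting the labels. Lemma 2 now gives

$$k^2(H-H_0)\ge2\int_{1/2}^1(D_u+D_w)\,dt.$$

It remains to show $\mathbb EU^2\ge Q_u+Q_w$. Given $\mathcal G$, centered functions of $x$ are orthogonal to centered functions of $y$. Therefore

$$\mathbb EU^2\ge\mathbb E\operatorname{Var}(\mathbb E[U\mid\mathcal G,x]\mid\mathcal G)+\mathbb E\operatorname{Var}(\mathbb E[U\mid\mathcal G,y]\mid\mathcal G).$$

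Up to a $\mathcal G$-measurable term, $\mathbb E[U\mid\mathcal G,x]$ equals $-\sum_ig_i^\circ x_i$, where $g_i^\circ=\beta+k(\mathbb E[y_i\mid\mathcal G]-\beta)$. Conditioning further on $x_L$ can only decrease the expected variance. It leaves the sum over $R$ and makes $x^\circ$ irrelevant.

Since $(y^\circ,y_R)$ has the conditional law of $(y_L,y_R)$, each $g_i^\circ$ with $i\in R$ is the same function of $y^\circ$ as $g_i$ is of $y_L$. The first term is thus at least $Q_u$. By symmetry, the second is at least $Q_w$. ∎

### 4.2 The order of the overhead

The next lemma is our converse to composition. A weighted sum can be concentrated only if the conditional probabilities of the bits have room to vary.

**Lemma 4.** Let $z$ be a random vector of at most $n$ bits such that $\pi_i=\Pr[z_i=1\mid z_{-i}]\in[\alpha_-,\alpha_+]$. Let $g_i$ be fixed numbers with $|g_i|\le W=O(1)$. Put $\rho^2=\operatorname{Var}(\sum_i g_iz_i)$ and $\Delta=\sum_i\mathbb E|\pi_i-\mathbb E\pi_i|$. Then

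$$\alpha\sum_ig_i^2\lesssim\min\{\rho^2+(\rho+1)\Delta,\ a\rho\}.$$

*Proof.* Let $Y=\sum_ig_i(z_i-\mathbb Ez_i)$, and let $Y_i^0,Y_i^1$ be its values with $z_i$ set to $0,1$. Let $\psi$ clip its argument to $[-M,M]$, where $M=2\rho+W$. Conditioning on $z_{-i}$ gives

$$\mathbb E[g_i(z_i-\pi_i)\psi(Y)]=\mathbb E\big[\pi_i(1-\pi_i)\,g_i(\psi(Y_i^1)-\psi(Y_i^0))\big].$$

The quantity $g_i(\psi(Y_i^1)-\psi(Y_i^0))$ is nonnegative. It equals $g_i^2$ when $|Y|\le2\rho$, which has probability at least $3/4$. Hence

$$\alpha\sum_ig_i^2\lesssim\mathbb E\Big[\psi(Y)\sum_ig_i(z_i-\pi_i)\Big].$$

The inner sum equals $Y-\sum_ig_i(\pi_i-\mathbb E\pi_i)$, so the right side is at most $\rho^2+MW\Delta$. The inner sum also has $L^2$ norm $O(a)$, because $\mathbb E(\sum_i z_i)^2\le n\alpha_++(n\alpha_+)^2$ and $a\ge1$. Cauchy–Schwarz gives the second bound. ∎

**Theorem 3.** For $1\le a\le b\le n/2$, every unbiased $\varepsilon$-edge LDP protocol has $\mathcal E\gtrsim1+(a^2/b)^{2/3}$.

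*Proof.* Since $a\ge\max(1,(a^2/b)^{2/3})$, we may assume $\mathcal E\le c_0a$ for a small constant $c_0$. By (5), $k\asymp1/\beta$, so $|g_i|=O(1)$. We apply Lemma 4 to $x_R$ given $\mathcal F_{1/2}$. The quantities $\rho$, $\Delta$ and $G=\alpha\sum_{i\in R}g_i^2$ are then random, and we bound their means.

First, $\mathbb E\rho^2=Q_u\le\mathcal E$ by Lemma 3(b).

Second, by convexity, a variable in $[\alpha_-,\alpha_+]$ with mean $P$ has mean absolute deviation at most $2\delta_\alpha(P)/(\alpha_+-\alpha_-)$. By (6) and Lemma 3(a),

$$\mathbb E\Delta\lesssim\frac{\mathcal E}{k^2\alpha\beta}\asymp\frac{\mathcal Eb}{a}.$$

Third, $\mathbb Eg_i^2\ge k^2\operatorname{Var}P_i'=k^2(\delta_\beta(\beta)-\mathbb E\delta_\beta(P_i'))$. By (6) and Lemma 3(a), $\mathbb EG\ge\Omega(a)-O(\mathcal E)\gtrsim a$. Since always $G\lesssim a$, we have $G\gtrsim a$ with probability $\Omega(1)$.

By Markov's inequality, some outcome satisfies $G\gtrsim a$, $\rho^2\lesssim\mathcal E$ and $\Delta\lesssim\mathcal Eb/a$ together. The second bound of Lemma 4 gives $\mathcal E\gtrsim1$. The first then gives $a\lesssim\mathcal E+\mathcal E^{3/2}b/a$. So $\mathcal E\gtrsim a$ or $\mathcal E\gtrsim(a^2/b)^{2/3}$, and either suffices. ∎

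### 4.3 The constant of the overhead

To obtain the constant, we show that the posterior law of the weighted sum approximately obeys the shift constraints of Laplace noise. We first find the least variance that such constraints allow. Write $\|\psi\|=\|\psi\|_\infty+\|\psi'\|_\infty+\|\psi''\|_\infty$.

**Lemma 5.** For all $A,\gamma>0$ there is $\eta>0$ with the following property. Suppose a random variable $Z$ and numbers $\theta_1,\theta_2\ge0$ satisfy

$$-\theta_1\mathbb E\psi(Z)-\eta\|\psi\|\le\mathbb E\psi'(Z)\le\theta_2\mathbb E\psi(Z)+\eta\|\psi\|\tag{8}$$

for all smooth, compactly supported $\psi\ge0$. Then $A\theta_1+\theta_2+\operatorname{Var}Z\ge\Gamma(A)/2-\gamma$.

*Proof.* First take $\eta=0$, $\theta_1,\theta_2>0$ and $\operatorname{Var}Z<\infty$. Testing (8) on $h\psi((z-z_0)/h)$, with $\psi'(0)=1$ and $h\to0$, shows that $Z$ has no atoms.

Put $h_j=1/\theta_j$, and translate $Z$ to have mean $h_2-h_1$. By truncation and smoothing, (8) extends to the nonnegative functions

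$$\psi_1(z)=h_1(z^2-2h_2z)\mathbf 1_{z<0},\qquad\psi_2(z)=h_2(z^2+2h_1z)\mathbf 1_{z>0}.$$

Consequently,

$$0\le\mathbb E[(\theta_1\psi_1+\psi_1'+\theta_2\psi_2-\psi_2')(Z)]=\mathbb E[Z^2-2(h_2-h_1)Z-2h_1h_2]=\operatorname{Var}Z-h_1^2-h_2^2.$$

This also rules out $\theta_j=0$, since (8) would then hold for every positive $\theta_j$. As $\min_{\theta>0}(A\theta+\theta^{-2})=3(A/2)^{2/3}$, the conclusion follows with $\gamma=0$.

If the lemma failed, there would be centered counterexamples with $\eta\to0$ and with bounded $\theta_1,\theta_2$ and variance. Along a subsequence, the parameters converge and the laws converge weakly. The limit satisfies (8) with $\eta=0$, and its variance is at most the lower limit of the variances. This contradicts the case just proved. ∎

**Theorem 4.** In the sparse limit, every sequence of unbiased $\varepsilon$-edge LDP protocols has $\mathcal E\ge(\Gamma(A)-o(1))\sigma^2$, where $A=e^\varepsilon-1+e^{-\varepsilon}$.

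*Proof.* Passing to a subsequence, we may assume $\mathcal E=O(\sigma^2)$. By Lemma 3(b) and Fatou's lemma, it suffices to prove

$$\liminf\,\frac{D_u(t)+Q_u}{\sigma^2}\ge\frac{\Gamma(A)}2\qquad\text{for each fixed }t\in(\tfrac12,1),\tag{9}$$

and the same for $w$. We use only $\sigma\to\infty$ and $(a+b)/n\to0$, and never $a\le b$, so one argument covers both vertices. Constants may now depend on $t$.

Put $\omega=b/(a+b)$. The definitions give

$$k\beta\sim\frac\omega\chi,\qquad\beta=o(\omega),\qquad k^2\alpha^2\beta n\sim\frac{\sigma^3}\omega,\qquad\omega^2a\ge\chi^2\sigma^3.\tag{10}$$

Let $t'=(1+t)/2$ and $I=\{i:\tau_i>t'\}$. For signs $s,r\in\{+,-\}$, say that a coordinate $i$ with $\tau_i>t$ has *class* $c=(s,r)$ if

$$|P_i(t)-\alpha_s|\le\alpha/\sqrt\sigma\qquad\text{and}\qquad|P_i'-\beta_r|\le\beta/\sqrt\sigma.$$

Let $B_c$ be the set of coordinates of class $c$ in $I$. By (10), $g_i=\omega(\phi_r+o(1))$ uniformly on $B_c$.

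*Step 1: class sizes.* Put $m_+=1/(1+e^\varepsilon)$ and $m_-=1-m_+$. We claim that

$$\frac{|B_c|}{(1-t')n}\to m_sm_r\quad\text{in probability.}\tag{11}$$

By (6), (10) and Lemma 3(a), the averages over $i$ of $\mathbb E\delta_\alpha(P_i(t))/\alpha^2$ and $\mathbb E\delta_\beta(P_i')/\beta^2$ are $O(1/\sigma)$. So the expected number of coordinates in $I$ without a class is $O(n/\sqrt\sigma)$.

Next consider the three sums

$$\frac1n\sum_{i\in I}\Big(\frac{P_i(t)}\alpha-1\Big),\qquad\frac1n\sum_{i\in I}\Big(\frac{P_i'}\beta-1\Big),\qquad\frac1n\sum_{i\in I}\Big(\frac{P_i(t)}\alpha-1\Big)\Big(\frac{P_i'}\beta-1\Big).$$

They are the conditional means, given $\mathcal F_t$, of the same sums with $x_i,y_i$ in place of $P_i(t),P_i'$. The first two therefore have second moments at most $1/a$ and $1/b$.

For the third, let $S_I=\sum_{i\in I}(x_i-\alpha)(y_i-\beta)$ and fix $\tau$. Lemma 2 with $\mathcal G=\mathcal F_t$ and Cauchy–Schwarz give $\mathbb E\operatorname{Var}(S_I\mid\mathcal F_t)\ge|I|H_0/n$. Hence, by (5),

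$$\mathbb E\big(\mathbb E[S_I\mid\mathcal F_t]\big)^2\le H_1-H_0=H_1H_0/V\le(n\alpha\beta)^2/V.$$

So all three sums tend to zero in probability. There is exactly one law on pairs of signs under which $e^{s\varepsilon}-1$, $e^{r\varepsilon}-1$ and their product have mean zero, namely $(m_sm_r)$. This proves (11).

*Step 2: class counts are nearly known.* Let $X_c=\sum_{i\in B_c}x_i$. Let $X_c'$ be the same sum over the coordinates of class $c$ with $t<\tau_i<t'$. Given $x,y,T$ and the labels below $t$, the classes are fixed, and each remaining label exceeds $t'$ independently with probability $1/2$.

Thus $X_c-X_c'$ is a sum of at most $\sum_ix_i$ independent random signs. Since $X_c'$ is $\mathcal F_{t'}$-measurable,

$$\mathbb E\operatorname{Var}(X_c\mid\mathcal F_{t'})\le\mathbb E(X_c-X_c')^2\le a.\tag{12}$$

*Step 3: shift constraints.* Write $\mathbb E'$ for expectation given $\mathcal F_{t'}$. Define

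$$Z=\frac1\sigma\sum_{i\in I}g_i(x_i-P_i(t')),\qquad\kappa_c=s\Big(1-\frac{\mathbb E'X_c}{\alpha_s|B_c|}\Big)\ge0,\qquad\theta_c=\frac{\kappa_c\sigma}{\omega|\phi_r|},$$

with $\kappa_c=0$ if $B_c$ is empty. Put $o_s=\alpha_s/(1-\alpha_s)$. By Lemma 1, the odds of $x_i=1$ given $\mathcal F_{t'}$ and $x_{-i}$ lie in $[o_-,o_+]$. For $i\in B_c$ and $\psi\ge0$, this gives

$$s\,\mathbb E'\big[o_s(1-x_i)\psi(Z+g_i/\sigma)-x_i\psi(Z)\big]\ge0.$$

Sum over $B_c$, divide by $o_s|B_c|$ and apply Taylor's theorem:

$$s\,\mathbb E'\Big[\Big(1-\frac{X_c}{\alpha_s|B_c|}\Big)\psi(Z)\Big]+\frac s\sigma\,\mathbb E'\Big[\frac{\psi'(Z)}{|B_c|}\sum_{i\in B_c}(1-x_i)g_i\Big]\ge-O\Big(\frac{\omega^2}{\sigma^2}\Big)\|\psi\|.$$

By (11) and (12), the first term is $\kappa_c\mathbb E'\psi(Z)+O_P(a^{-1/2})\|\psi\|$. By (10), $a^{-1/2}=o(\omega/\sigma)$. Since $\mathbb E'X_c/|B_c|\le\alpha_+\to0$, the second term is $(\omega/\sigma)(s\phi_r\mathbb E'\psi'(Z)+o(1)\|\psi\|)$. Therefore

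$$\theta_c\,\mathbb E'\psi(Z)+sr\,\mathbb E'\psi'(Z)\ge-\eta\|\psi\|,$$

where $\eta$ does not depend on $\psi$ and tends to zero in probability. So the conditional law of $Z$ satisfies (8) with $\theta_1=\min(\theta_{++},\theta_{--})$ and $\theta_2=\min(\theta_{+-},\theta_{-+})$.

*Step 4: the cost of the constraints.* In $D_u(t)$, we may replace $\ell_\beta(y_i)$ by $\ell_\beta(P_i')$. Restricting the sum to $I$ multiplies its expectation by $1-t'$. Uniformly on $B_c$,

$$\delta_\alpha(P_i(t))\,\ell_\beta(P_i')=(1+o(1))\,\alpha\beta(e^\varepsilon-e^{-\varepsilon})e^{r\varepsilon}\cdot s(\alpha_s-P_i(t)).$$

The set $B_c$ is $\mathcal F_t$-measurable, so $\mathbb E\sum_{i\in B_c}s(\alpha_s-P_i(t))=\mathbb E[\alpha_s|B_c|\kappa_c]$. Hence

$$D_u(t)\ge(1-o(1))\frac{k^2\alpha\beta(e^\varepsilon-e^{-\varepsilon})}{1-t'}\sum_ce^{r\varepsilon}\,\mathbb E[\alpha_s|B_c|\kappa_c].$$

Now use (10), (11) and $(e^\varepsilon-e^{-\varepsilon})|\phi_r|m_r=1$. We get $D_u(t)/\sigma^2\ge\mathbb E\sum_cA_c\theta_c$, where the random coefficients $A_c\ge0$ converge in probability to $m_se^{(s+r)\varepsilon}$. These limits sum to $A$ over the classes with $s=r$, and to $1$ over those with $s\ne r$.

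Also, $Q_u/\sigma^2\ge\mathbb E\operatorname{Var}(Z\mid\mathcal F_{t'})$. Fix $\gamma>0$. By Step 3 and Lemma 5, the nonnegative variable $\sum_cA_c\theta_c+\operatorname{Var}(Z\mid\mathcal F_{t'})$ is at least $\Gamma(A)/2-2\gamma$ with probability tending to $1$. This proves (9). ∎

**Summary of the bounds.** Theorems 2 and 3 give $\mathrm{OPT}=V+\Theta(1+(a^2/b)^{2/3})$. To compare the constants in Theorems 2 and 4, put $z=e^{-\varepsilon}$. Concavity gives $(1-h)^{2/3}\ge1-0.7h$ on $[0,\frac14]$, so

$$\frac{\Gamma(A)}{\Gamma(e^\varepsilon)}=\frac{(1-z(1-z))^{2/3}+z^{2/3}}{1+z^{2/3}}\ge1-0.7\,\frac{z(1-z)}{1+z}\ge1-0.7(3-2\sqrt2)>\frac1{1.14}.$$

The ratio tends to $1$ both as $\varepsilon\to0$ and as $\varepsilon\to\infty$.

## 5 Comparison with MultiR-DS

Assume $n\ge a^2$, so that $V=ab/(\chi(a+b))-O(1)$. We compare with `MultiR-DS*`, the variant in [1] that treats degrees as public. We tune it to $(a,b)$, so its loss is the minimum of (1) at $(d_u,d_w)=(a,b)$ over $\omega$ and $\varepsilon_1+\varepsilon_2=\varepsilon$.

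**Imbalanced degrees.** In (1), reserving $\varepsilon_2$ adds $\Omega(a\varepsilon_2)$ to the leading term, and the Laplace noise adds $\Omega(\varepsilon_2^{-2})$. The best choice is $\varepsilon_2\asymp a^{-1/3}$, which gives overhead $\Theta(a^{2/3})$ for every $b\ge a$. The optimal overhead is $\Theta(1+(a^2/b)^{2/3})$, which is constant once $b\ge a^2$. The difference arises because (1) uses one split for both vertices. In Algorithm 1, the vertex of higher degree reserves only $a/b$ times as much as the other.

**Equal degrees.** For $a=b\to\infty$, expanding (1) at $\omega=1/2$ gives overhead $(3\,(2+2e^\varepsilon)^{2/3}+o(1))\sigma^2$. The table lists the coefficient of $\sigma^2$.

| $\varepsilon$ | Lower bound (Theorem 4) | Algorithm 1 | `MultiR-DS*` |
|---|---|---|---|
| 1 | 9.95 | 11.14 | 11.43 |
| 2 | 16.98 | 18.12 | 19.66 |
| 3 | 30.82 | 31.71 | 36.35 |

At $\varepsilon=2$, the default in [1], less than 14% of the overhead can be removed. As $\varepsilon\to0$, all three coefficients tend to $6\sqrt[3]2$.

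## 6 Related Work

**Private inner products.** The closest lower bounds are due to McGregor et al. [3] and Haitner et al. [4]. Together they show that a two-party private inner product of length $n$ needs error $\Omega(\sqrt n)$ at constant $\varepsilon$. Revealing complementary random halves of the two inputs also appears in [4]. Chakraborty, Auddy and Cai obtain minimax rates for two-server correlation estimation [5] and regression [7]. These results hold up to constant or logarithmic factors and do not address second-order terms. Hadar et al. [8] find a sharp leading constant under a communication constraint instead of privacy.

**Graph analysis under edge LDP.** Chen and Peng [9] study the effect of interaction on subgraph counting. The term $\xi_i\zeta_i$ in our estimator is an instance of their linear noise cancellation. The other two terms are centered versions of the single-source estimators of [1].

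**Optimal mechanisms.** Kairouz et al. prove the optimal composition theorem [10], which concerns the worst mechanisms with given budgets. They also show that randomized response is optimal when each party holds one bit [11]. Geng and Viswanath [12] show that Laplace noise is asymptotically optimal for one query at high privacy, and Lemma 5 is an asymmetric statement of the same kind. Unequal flipping probabilities appear in [13]. Revealing random coordinates to simplify a posterior follows Montanari [14], and the identity in Lemma 4 is standard in Stein's method [15].

## 7 Conclusion

For unbiased protocols between the query vertices at fixed $\varepsilon$, the second round costs $\Theta(1+(a^2/b)^{2/3})$ in average L2 loss. Neither correlated noise nor further rounds can remove this cost, and a separate split for each vertex attains it. In the sparse limit, a factor of less than $1.14$ remains between our two constants. Our lower bounds do not cover biased estimators, approximate privacy, or protocols in which the opposite layer sends messages.
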